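\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[sort]{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newenvironment{pf}{\noindent\underline{\bf Proof:} }{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\D}{\mathcal{D}}

\title{Optimal Hilbert Coresets for Ellipsoids\\ and Symmetric Classes of Data Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately one Hilbert coreset, reweighted with nonnegative weights, can represent a loss function under a whole class of data distributions. For every class that is invariant under permutations of the sample, an explicit formula gives the optimal worst-case error of $m$ points up to absolute constants. Three consequences are: i) for the $\chi^2$ ellipsoid of radius $\rho$ the optimal squared error is of order $\min\{1,(1+\rho\log m)/m\}$, which settles the worst-case rate in the ellipsoidal setting proposed by Douglas, Kumar and Prasanth, ii) the logarithm is caused by the nonnegativity of the weights, and is already needed for zero-one losses with a posterior on $O(\log m)$ classifiers, and iii) on no such class does any rule for selecting points beat uniform sampling by more than a constant factor in the worst case. The hard examples come from point-line incidences over function fields.
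\end{abstract}

\section{Introduction}\label{intro}

A coreset is a small weighted subset of the data whose total loss stands in for that of the full sample. In the Hilbert coresets of Campbell and Broderick \cite{CB}, each data point is a vector, namely its loss as a function of the hypothesis, and error is measured in a norm weighted by a posterior. Douglas, Kumar and Prasanth \cite{DKP} turn this error into a bound on the expected full sample risk when the data distribution is only known to belong to a class $\D$. They take $\D$ to be the convex hull of $K$ distributions and run the Frank-Wolfe algorithm at each vertex, where it converges at an instance-dependent geometric rate. They propose ellipsoids as the next case. An ellipsoid has infinitely many extreme points, so that procedure does not apply, and one must ask what rate is possible.

One approach comes from \emph{kernel quadrature}. Bach \cite{Bach} shows that a single set of nodes can serve all square-integrable densities, and spectral sparsification \cite{CNW} gives bounds of this kind without logarithmic losses. These results use signed weights. Recent work on positive weights \cite{Hay,NSU} concerns one prescribed measure.

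A second approach comes from \emph{margin bounds}. A nonnegative reweighting fails exactly when a hyperplane separates the target from the chosen points by a margin. Larsen and Schalburg \cite{LS} give the optimal bound for a random sample at each value of the margin. Summing it over all values gives a squared error of order $(\log m)^2/m$ for an ellipsoid of fixed radius. For the \emph{best} subset, the standard example of orthogonal vectors gives only the lower bound $1/m$. It was reasonable to hope that careful selection removes the logarithms. They are needed for $\epsilon$-nets without a margin \cite{PT,HS}, but Alon, Hanneke, Moran and Waknine \cite{AHMW} remove the logarithm for halfspaces with a margin when the net may use points outside the data.

We show that for subsets of the data exactly one logarithm remains. Our results are the following.

\begin{itemize}
\item We prove a lower bound for every permutation-invariant class $\D$. It holds for zero-one losses, for every choice of $m$ points, and for all nonnegative weights. Uniform sampling followed by Frank-Wolfe reweighting matches it up to an absolute constant.

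\item We obtain the optimal worst-case rate for ellipsoids of any given $\ell_1$ radius, and the optimal rates for bounded likelihood ratios, moment constraints and Kullback-Leibler balls.

\item We construct a classification problem with only $O(\log m)$ hypotheses that is already as hard as possible for the ellipsoid. In it, every single distribution has an \emph{exact} coreset of size $O(\log m)$. The same example shows that the logarithm removed in \cite{AHMW} cannot be removed for nets contained in the data.
\end{itemize}

The proofs draw on several earlier ideas. Our incidence structure is a function-field counterpart of the grids of algebraic integers that Goh and Hatami used to separate the factorization norm from its approximate version (see the account in \cite{AT}). Lemma \ref{block} is a blocking statement of the kind behind the optimal $\epsilon$-net lower bound for lines of Hoshen and Samotij \cite{HS}. We prove the version we need directly, using the entropy of a conditioned law in the spirit of \cite{KS}. The upper bound uses perceptron compression \cite{GHS} with one potential shared by all scales, a device that Burstein, Iosevich and Krause \cite{BIK} used for restricted isometries. To our knowledge, the general formula, the rate for ellipsoids and the constant-margin example are new.

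\section{Problem Formulation}\label{formulation}

We use the transductive setting of \cite{DKP}. The full sample is $\{(x_n,y_n)\}_{n=1}^N$, hypotheses $h(\theta,\cdot)$ are indexed by $\theta\in\Theta$, and $\nu$ is a posterior on $\Theta$. The loss of the $n$th point is a function $l_n(\theta)$. Inner products and unmarked norms are those of $L^2(\nu)$, and we normalize so that $\norm{l_n}\le1$. Any functions $l_n:\Theta\to\{0,1\}$ are the zero-one losses of a binary classification problem: take distinct inputs and set $h(\theta,x_n)=y_n(1-2l_n(\theta))$.

Let $\Delta_N$ be the probability simplex, $u$ the uniform distribution on $[N]$, and $u_R$ the uniform distribution on $R\subseteq[N]$. Write $L(w)=\sum_n w_nl_n$. Under a data distribution $p\in\Delta_N$, the expected full sample risk is $R_p(\nu)=\E_{\theta\sim\nu}L(p)(\theta)$. The bound of \cite{DKP} starts from
\begin{equation}\label{risk}
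|R_p(\nu)|\le\norm{L(w)}+\norm{L(w)-L(p)}.
\end{equation}
Our subject is the last term, the coreset error. Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

\subsection{Hilbert Coresets for a Class of Distributions}

The max-min program in \cite{DKP} lets the weights depend on $p$. This is necessary, since the worst-case error of a single weight vector is at least half the diameter of $\{L(p):p\in\D\}$, however large its support. If the support may also depend on $p$, then sampling from $p$ gives error $m^{-1/2}$ and the class plays no role. We therefore fix the support and let the weights vary:
\begin{equation}\label{em}
e_m(\D,l)=\min_{|S|\le m}\ \sup_{p\in\D}\ \inf_{w\ge0,\ \mathrm{supp}\,w\subseteq S}\norm{L(w)-L(p)},
\qquad e_m(\D)=\sup_{\nu,\,l}e_m(\D,l).
\end{equation}
For the convex hull of $K$ distributions, the union of the $K$ vertex coresets computed in \cite{DKP} is such a common support.

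\subsection{The Profile of a Distribution}

For $m\ge2$, let $d$ be the largest integer with $d2^d\le m$, and put $\omega_j=m2^{-j}/j$. Then
\[
d\asymp\log m,\qquad \omega_{j+1}\le\omega_j/2,\qquad 1\le\omega_d<4 .
\]
Let $\mu\in\Delta_N$ and $p\ll\mu$. Let $q^*$ be the decreasing function on $(0,1]$ that has the same distribution as the ratio $q_n=p_n/\mu_n$ has under $\mu$. Partition $(0,1]$ into $I_j=(2^{-j},2^{1-j}]$ for $1\le j<d$ and $I_d=(0,2^{1-d}]$. Define
\begin{equation}\label{phi}
a_j=\int_{I_j}q^*,\qquad
\Phi_m(p\,|\,\mu)=\Big(\frac1m\sum_{j=1}^d j\,2^j a_j^2\Big)^{1/2}
=\Big(\sum_{j=1}^d\frac{a_j^2}{\omega_j}\Big)^{1/2}.
\end{equation}
Thus $a_j$ is the mass that $p$ gives to the $j$th dyadic band when the data are sorted by likelihood ratio. Since $\sum_ja_j=1$, $\omega_j\ge1$ and $\sum_j\omega_j\le m$,
\begin{equation}\label{range}
m^{-1/2}\le\Phi_m(p\,|\,\mu)\le1 .
\end{equation}

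\section{Matching Bounds for Hilbert Coresets}\label{main}

\begin{theorem}\label{thm1}
There are absolute constants $c,C>0$ such that the following hold for all $m\ge2$.

(a) Let $N\ge Cm$ and $p\in\Delta_N$. There are zero-one losses $l_1,\dots,l_N$, with $\nu$ uniform on a finite set, such that for every $S\subseteq[N]$ with $|S|\le m$ some permutation $p'$ of $p$ satisfies
\[
\norm{L(w)-L(p')}\ge c\,\Phi_m(p\,|\,u)\qquad\text{for all $w\ge0$ supported on $S$.}
\]

(b) For any $N$, any losses with $\norm{l_n}\le1$ and any $\mu\in\Delta_N$, with probability at least $1-1/m$ the output of Algorithm 1 satisfies
\[
\norm{L(w)-L(p)}\le200\,\Phi_m(p\,|\,\mu)\qquad\text{simultaneously for all }p\ll\mu .
\]

Consequently, if $N\ge Cm$ and $\D\subseteq\Delta_N$ is nonempty and invariant under permutations of $[N]$, then
\begin{equation}\label{formula}
e_m(\D)\asymp\sup_{p\in\D}\Phi_m(p\,|\,u).
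\end{equation}
\end{theorem}

\begin{center}
\begin{tabular}{|l|}
\hline
\textbf{Algorithm 1 (Sample, then Frank-Wolfe)}\\
\hline
\textbf{Given}: $\{l_n\}_{n=1}^N$, $\mu$, $m$\\
$S\leftarrow$ the set of values of $m$ independent draws from $\mu$\\
\textbf{for} each requested distribution $p$ \textbf{do}\\
\quad run $m$ Frank-Wolfe steps on $\norm{L(w)-L(p)}^2$ over probability vectors $w$ on $S$\\
\quad \textbf{return} $w$\\
\hline
\end{tabular}
\end{center}

Algorithm 1 chooses $S$ without seeing the labels or the posterior, although its weights use the full labeled sample, as in \cite{DKP}. The lower bound allows $S$ to depend on everything except $p'$. It rests on the following example.

\begin{theorem}\label{thm2}
There are absolute constants $\gamma,c_1\in(0,1)$ and $C,n_0\ge2$ with the following property. For every $n\ge n_0$ there are zero-one losses $l_1,\dots,l_n$, with $\nu$ uniform on at most $C\log n$ hypotheses, such that for every $S\subseteq[n]$ with $|S|\le c_1n$ there is $\psi$ with $\norm\psi\le1$ and
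\[
\inner{\psi}{l_i}\le0\ \text{ for all }i\in S,\qquad
\inner{\psi}{l_i}\ge\gamma\ \text{ for at least $c_1\log n$ indices }i .
\]
\end{theorem}

We describe the geometry of the example here. The probabilistic half of its proof, and the proof of Theorem \ref{thm1}, are in the appendix.

Let $\mathbb F=\mathbb F_{256}$, and let $N_{\mathbb F}(g)$ be the largest number of rational points on a smooth projective geometrically irreducible curve of genus $g$ over $\mathbb F$. By \cite[Theorem 1.2]{EHKPWZ},
\[
\liminf_{g\to\infty}N_{\mathbb F}(g)/g\ge 15/(2+1/8)>7 .
\]
So for every large $g$ there is such a curve with distinct rational points $P_0,P_1,\dots,P_{6g}$. Let $V_1$ and $V_2$ be the spaces of rational functions that are regular away from $P_0$ and have pole order at most $2g$ and $4g$ there, respectively. By the Riemann-Roch theorem,
\[
Q:=|V_1|=256^{g+1},\qquad T:=|V_2|=256^{3g+1}.
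\]
A product of two elements of $V_1$ lies in $V_2$, and a nonzero element of $V_2$ has at most $4g$ zeros.

The \emph{points} are the pairs $(x,y)\in X=V_1\times V_2$. The \emph{lines} are the sets $\Lambda=\{(x,\sigma x+\tau):x\in V_1\}$ with $(\sigma,\tau)\in V_1\times V_2$. Since the function field has no zero divisors, the following holds.

\begin{quote}
(G) There are $QT$ points and $QT$ lines, with $Q\le T\le Q^3$. Each line has $Q$ points, each point is on $Q$ lines, and two distinct points are on at most one common line.
\end{quote}

Let $\nu$ be uniform on $\Theta=[6g]\times\mathbb F^2$. To a point $z=(x,y)$ and a line $\Lambda$ with coefficients $(\sigma,\tau)$ associate
\[
l_z(k,\alpha,\beta)=\ind[x(P_k)=\alpha,\ y(P_k)=\beta],\qquad
\psi_\Lambda(k,\alpha,\beta)=\ind[\beta=\sigma(P_k)\alpha+\tau(P_k)]-\tfrac23 .
\]
Then $\norm{\psi_\Lambda}\le1$ and
\[
\inner{\psi_\Lambda}{l_z}=\frac1{256^2}\left(\frac{\#\{k\in[6g]:(y-\sigma x-\tau)(P_k)=0\}}{6g}-\frac23\right).
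\]
The function $y-\sigma x-\tau$ lies in $V_2$, and it is zero exactly when $z\in\Lambda$. With $\gamma=1/(3\cdot256^2)$ we obtain
\begin{equation}\label{margin}
\inner{\psi_\Lambda}{l_z}=\gamma\ \text{ if }z\in\Lambda,\qquad
\inner{\psi_\Lambda}{l_z}\le0\ \text{ if }z\notin\Lambda .
\end{equation}
Every line is thus separated from its complement by a margin that does not depend on $g$. It remains to choose $n$ points so that every small constant fraction of them misses some line that carries at least $c\log n$ of them. The appendix shows that random points have this property.

\section{Instantiation of Bounds}\label{inst}

Two estimates make the formula easy to evaluate. First, the Cauchy-Schwarz inequality gives $a_j\le2|I_j|+(|I_j|\int_{I_j}(q^*-2)_+^2)^{1/2}$, and $|I_j|\le2^{1-j}$. Hence
\begin{equation}\label{up}
m\,\Phi_m(p\,|\,\mu)^2\le64+4d\sum_n\mu_n(q_n-2)_+^2 .
\end{equation}
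Second, let $N\ge m$, $1\le j\le d$ and $t\in[0,1]$. Put $p^{j,t}=(1-t)u+t\,u_R$, where $|R|=\lceil N2^{-j}\rceil$. Since $|R|/N\le2^{1-j}$, this distribution has $\sum_{i\ge j}a_i\ge t$. By Cauchy-Schwarz and $\sum_{i\ge j}\omega_i\le2\omega_j$,
\begin{equation}\label{down}
\Phi_m(p^{j,t}\,|\,u)^2\ge\frac{t^2}{2\omega_j}=\frac{t^2j2^j}{2m}.
\end{equation}

\subsection{Ellipsoids}

Let $\D_\rho=\{p\in\Delta_N:N\norm{p-u}_2^2\le\rho\}$ be the $\chi^2$ ball of radius $\rho\ge0$.

\begin{corollary}\label{cor1}
Let $m\ge2$ and $N\ge Cm$.

(a) For every $\rho\ge0$,
\[
e_m(\D_\rho)^2\asymp\min\Big\{1,\ \frac{1+\rho\log m}{m}\Big\}.
\]

(b) For $\rho\ge1$, the lower bound in (a) holds for zero-one losses with $\nu$ uniform on at most $C\log m$ hypotheses.

(c) Let $\mathcal E=\{p_0+Mx:\norm x_2\le1\}$ be any ellipsoid with center $p_0\in\Delta_N$, and let $r=\max_{\norm x_2\le1}\norm{Mx}_1$. Then
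\[
e_m(\mathcal E\cap\Delta_N)^2\le C\min\{1,(1+r^2\log m)/m\},
\]
and for each $r$ some ellipsoid attains this order. If $\mathcal E\subseteq\Delta_N$, then $e_m(\mathcal E)^2\le C/m$.
\end{corollary}

\begin{pf}
(a) Apply (\ref{formula}). The upper bound follows from (\ref{range}) and (\ref{up}). For the lower bound, $p^{d,t}\in\D_\rho$ when $t^2=\min\{1,\rho2^{-d}\}$. Then (\ref{down}) gives $\Phi_m^2\ge\min\{1/8,\rho d/(2m)\}$, and (\ref{range}) supplies the term $1/m$.

(b) Take the losses of Theorem \ref{thm2} with $n=\max\{n_0,\lceil m/c_1\rceil\}$, and repeat each $\lfloor N/(3n)\rfloor$ times. Give zero loss to the set $Z$ of remaining points, so that $|Z|\ge2N/3$. Given $S$ with $|S|\le m$, Theorem \ref{thm2} provides $\psi$ with $\inner\psi{l_i}\le0$ on $S$ and $\inner\psi{l_i}\ge\gamma$ on a set $R$ with $|R|/N\ge c(\log m)/m$. Put
\[
p=(1-t)u_Z+t\,u_R,\qquad t^2=\min\{1,\rho|R|/(2N)\}.
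\]
Then $N\norm{p-u}_2^2=N\norm p_2^2-1\le1/2+\rho/2\le\rho$. Every $w\ge0$ supported on $S$ has $\norm{L(p)-L(w)}\ge\inner\psi{L(p)-L(w)}\ge\gamma t$.

(c) The map $M^T:\ell_\infty^N\to\ell_2$ has norm $r$. The little Grothendieck theorem \cite[Section 5]{Pisier} gives $\sigma\in\Delta_N$ with $\norm{M^Ty}_2^2\le\frac\pi2r^2\sum_n\sigma_ny_n^2$ for all $y$. By duality, $\sum_n(Mx)_n^2/\sigma_n\le\frac\pi2r^2$ for $\norm x_2\le1$, and $(Mx)_n=0$ where $\sigma_n=0$. Take $\mu=(p_0+\sigma)/2$. For $p=p_0+Mx$ we have $q_n\le2+|(Mx)_n|/\mu_n$, so the sum in (\ref{up}) is at most $\pi r^2$. Theorem \ref{thm1}(b) gives the bound. The ball $\D_\rho$ is the case $p_0=u$, $M=\sqrt{\rho/N}\,I$, which has $r^2=\rho$. Finally, if $\mathcal E\subseteq\Delta_N$, then $2p_0-p\ge0$ for all $p\in\mathcal E$, and the sum in (\ref{up}) vanishes for $\mu=p_0$.
\end{pf}

For small $\epsilon$ and large $N$, the optimal size of a coreset with error $\epsilon$ on $\D_\rho$ is therefore
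\[
\Theta\left(\frac1{\epsilon^2}+\frac{\rho}{\epsilon^2}\log\frac{2+\rho}{\epsilon}\right).
\]
In the example of part (b), the losses span a space of dimension $O(\log m)$. By Carath\'eodory's theorem, the convex hull of any $K$ distributions has a coreset with zero error and $O(K\log m)$ points. The ellipsoid is nevertheless as hard there as on any instance. The number of hypotheses is optimal in order: if $|\Theta|\le\log_2m$, there are at most $m$ distinct zero-one losses, and keeping one copy of each gives zero error.

\subsection{The Role of Nonnegative Weights}

If signed weights are allowed in (\ref{em}), the squared error on $\D_\rho$ is at most $C(1+\rho)/m$. This follows from a sparsification theorem of \cite{CNW}: if $A$ has operator norm at most $1$ and squared Frobenius norm at most $k$, then some matrix $\tilde A$ made of $O(k)$ rescaled rows of $A$ satisfies $\norm{\tilde A^T\tilde A-A^TA}_{\rm op}\le1/2$.

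To see this, put $\Sigma=N^{-1}\sum_nl_n\otimes l_n$, which has trace at most $1$. Apply the theorem to the rows $N^{-1/2}(\Sigma+I/k)^{-1/2}l_n$. A unit vector $v$ orthogonal to the retained losses satisfies $\inner v{\Sigma v}\le\frac12\inner v{(\Sigma+I/k)v}$, so $\inner v{\Sigma v}\le1/k$. Therefore $\inner v{L(p)}^2\le N\norm p_2^2\inner v{\Sigma v}\le(1+\rho)/k$ for all $p\in\D_\rho$. The logarithm in Corollary \ref{cor1} thus appears only when we require both a common support and nonnegative weights.

\subsection{Other Classes of Distributions}

For $N\ge Cm$, formula (\ref{formula}) gives the following rates. The constants in the two middle rows depend on $\alpha$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Class $\D$ & Order of $e_m(\D)$\\
\hline
$\max_nNp_n\le\kappa$, for $\kappa\ge1$ & $\min\{1,\sqrt{\kappa\log(2\kappa)/m}\}$\\
$N^{-1}\sum_n(Np_n)^\alpha\le2$, for $\alpha>2$ & $m^{-1/2}$\\
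$N^{-1}\sum_n(Np_n)^\alpha\le2$, for $1<\alpha<2$ & $((\log m)/m)^{1-1/\alpha}$\\
$\mathrm{KL}(p\,\|\,u)\le1$ & $1/\log m$\\
\hline
\end{tabular}
\end{center}

For the upper bounds, use (\ref{range}) and substitute the following in (\ref{phi}). In the first row, $a_j\le\min\{1,\kappa2^{1-j}\}$. In the middle rows, H\"older's inequality gives $a_j\le2\cdot2^{-j(1-1/\alpha)}$. In the last row, the data processing inequality gives $a_j\log(1/|I_j|)\le1+\log2$, so $a_j\le C/j$.

The lower bound (\ref{range}) covers the second row and the case $\kappa<2$. For the other cases use (\ref{down}). In the first row take $j=\min\{d,\lfloor\log_2\kappa\rfloor\}$ and $t=1$. In the third take $j=d$ and $t=(2^{1/\alpha}-1)2^{-d(1-1/\alpha)}$, which is admissible by Minkowski's inequality. In the fourth take $j=d$ and $t=1/d$, which is admissible by convexity of the divergence.

\subsection{Nets with Margin}

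Let $Y$ be a finite set in the unit ball of a Hilbert space. An $\epsilon$-net with margin $\eta$ is a set that comes within distance $\eta$ of every closed halfspace containing at least $\epsilon|Y|$ points of $Y$. Nets of size $O(1/(\epsilon\eta^2))$ exist in the ambient space, and nets of size $O(\log(1/\epsilon)/(\epsilon\eta^2))$ exist inside $Y$; see \cite[Theorem 2.1]{AHMW} and the discussion after it. The second bound is optimal.

\begin{corollary}
For all $\epsilon,\eta\in(0,c)$ there is a set $Y$ for which every such net contained in $Y$ has at least $c\log(1/\epsilon)/(\epsilon\eta^2)$ points.
\end{corollary}

\begin{pf}
Let $n$ be the largest integer with $c_1\log n\ge2\epsilon n$, so that $n\asymp\epsilon^{-1}\log(1/\epsilon)$. Let $B=\lfloor\gamma^2/(4\eta^2)\rfloor$. Place $2B$ copies of the vectors of Theorem \ref{thm2} in orthogonal subspaces. If $|S|\le c_1nB$, then some $B$ copies each contain at most $c_1n$ points of $S$. Let $\Psi$ be $B^{-1/2}$ times the sum of their vectors $\psi$. The halfspace $\{x:\inner\Psi x\ge\gamma/\sqrt B\}$ contains at least an $\epsilon$ fraction of the $2Bn$ points and has distance at least $2\eta$ from $S$. A small perturbation makes repeated points distinct.
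\end{pf}

\section{Conclusions}

The worst-case error of a Hilbert coreset for a permutation-invariant class of distributions is determined by the sorted likelihood ratios through (\ref{phi}). For ellipsoids of fixed positive radius, the coreset term in the risk bound (\ref{risk}) can be made of order $\sqrt{(\log m)/m}$, and in general no smaller. Any further gain from selecting points must come from additional structure in the losses, and a span of logarithmic dimension is not enough.

Our constants are far too large to guide practice, and it would be useful to find an example with moderate ones. It also remains open to characterize $e_m(\D)$ for classes without symmetry. For instance, Corollary \ref{cor1}(c) is sharp for the worst ellipsoid of each $\ell_1$ radius, but not for every ellipsoid.

\appendix

\subsection{Proof of Theorem \ref{thm2}}

\begin{lemma}\label{block}
Assume (G) with $Q$ sufficiently large. Put $\lambda=\lfloor(\log Q)/256\rfloor$ and $s=\lambda T$. The probability that $s$ independent uniform points of $X$ miss less than a fraction $\frac12e^{-16\lambda}$ of the lines is at most $e^{-7s}$.
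\end{lemma}

\begin{pf}
Suppose that the set $\mathcal A\subseteq X^s$ of such sequences has density greater than $e^{-7s}$. For the rest of the proof, $(z_1,\dots,z_s)$ is uniform on $\mathcal A$. Let $\pi_i$ be the law of $z_i$ given $z_1,\dots,z_{i-1}$, and let $\E_i$ be the corresponding conditional expectation. Call step $i$ \emph{light} if $|X|\pi_i(z_i)\le\sqrt Q$, and \emph{heavy} otherwise. For any fixed $z$, the conditional probability that step $i$ is light and $z_i=z$ is at most $1/(T\sqrt Q)$.

\emph{Step 1: few steps are heavy.} We have
\[
\sum_i\log(|X|\pi_i(z_i))=\log(|X|^s/|\mathcal A|)\le7s .
\]
The negative part of each summand has expectation at most $1/e$, because $t\log(1/t)\le1/e$. The positive parts therefore have total expectation at most $8s$. Each heavy step contributes at least $\frac12\log Q$, so the number $D$ of heavy steps satisfies
\begin{equation}\label{heavy}
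\E D\le16s/\log Q\le T/16 .
\end{equation}

\emph{Step 2: a martingale on each line.} Let $\chi_i(\Lambda)$ indicate that step $i$ is light and $z_i\in\Lambda$. Put $h_i(\Lambda)=\E_i\chi_i(\Lambda)$, so that $h_i(\Lambda)\le\sqrt Q/T\le1/2$. Call $\Lambda$ \emph{active} at step $i$ if $\sum_{k\le i}h_k(\Lambda)\le8\lambda$. This depends only on $z_1,\dots,z_{i-1}$. Set $W_0(\Lambda)=1$, and
\[
W_i(\Lambda)=W_{i-1}(\Lambda)\,\frac{1-\chi_i(\Lambda)}{1-h_i(\Lambda)}
\]
if $\Lambda$ is active at step $i$. Otherwise set $W_i(\Lambda)=W_{i-1}(\Lambda)$. Then $W_i(\Lambda)$ is a nonnegative martingale. Its increment is $\kappa_i(\Lambda)(h_i(\Lambda)-\chi_i(\Lambda))$, where $\kappa_i=W_{i-1}/(1-h_i)$ on active lines and $\kappa_i=0$ on the others. Since $1/(1-h)\le e^{2h}$ for $0\le h\le1/2$, both $W_i$ and $\kappa_i$ are at most $e^{16\lambda}\le Q^{1/16}$.

\emph{Step 3: no point carries much weight.} Put
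\[
\bar W_i(z)=\frac1Q\sum_{\Lambda\ni z}W_i(\Lambda),\qquad M=\max_{0\le i\le s,\ z\in X}\bar W_i(z).
\]
Fix $z$. Then $\bar W_i(z)-\bar W_{i-1}(z)=\E_iZ_i-Z_i$, where $Z_i=Q^{-1}\sum_{\Lambda\ni z}\kappa_i(\Lambda)\chi_i(\Lambda)\ge0$. The variable $Z_i$ vanishes unless step $i$ is light and $z_i$ shares a line with $z$. It is at most $Q^{1/16}$ if $z_i=z$. By (G), it is at most $Q^{1/16}/Q$ at each of the at most $Q^2$ other points that share a line with $z$. Hence
\[
\E_iZ_i^2\le\frac{2Q^{1/8}}{T\sqrt Q},\qquad\sum_{i=1}^s\E_iZ_i^2\le v:=2\lambda Q^{-3/8}.
\]
The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\E_ie^{t(\E_iZ_i-Z_i)}\le e^{t^2\E_iZ_i^2/2}$ for $t\ge0$. Taking $t=1/v$ and applying the maximal inequality for nonnegative supermartingales, we get $\Prob(\max_i\bar W_i(z)>2)\le e^{-1/(2v)}$. There are at most $Q^4$ points, and $M\le Q^{1/16}$. Thus, as $Q\to\infty$,
\begin{equation}\label{M}
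\lambda\,\E(M-2)_+\le\lambda Q^5\exp\big(-Q^{3/8}/(4\lambda)\big)=o(1).
\end{equation}

\emph{Step 4: the missed lines retain much of the weight.} Give line $\Lambda$ the mass $W_s(\Lambda)/(QT)$. The expected total mass is $1$.

The lines through any one point have total mass at most $M/T$. By (\ref{heavy}), (\ref{M}) and $D\le\lambda T$, the lines hit at heavy steps have expected mass at most $\E(MD)/T\le1/8+o(1)$.

Next, $h_i(\Lambda)$ is known before step $i$, so $\E[W_s(\Lambda)h_i(\Lambda)]=\E[W_{i-1}(\Lambda)h_i(\Lambda)]$. Moreover,
\[
\frac1{QT}\sum_\Lambda W_{i-1}(\Lambda)h_i(\Lambda)\le\frac1T\sum_z\pi_i(z)\bar W_{i-1}(z)\le\frac MT .
\]
Sum over the $s=\lambda T$ steps and apply Markov's inequality. The lines with $\sum_ih_i(\Lambda)>8\lambda$ have expected mass at most $\E M/8\le1/4+o(1)$.

Every other line is active at all steps and is not hit at a heavy step. If its mass is positive, it is not hit at a light step either. So the missed lines have expected mass at least $5/8-o(1)\ge1/2$. Since $W_s\le e^{16\lambda}$, the expected fraction of missed lines is at least $\frac12e^{-16\lambda}$. This contradicts the definition of $\mathcal A$.
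\end{pf}

\textit{Proof of Theorem \ref{thm2}:} Draw $n_g=200s$ independent uniform points from the structure of Section \ref{main}. The number of draws on a given line is binomial with mean $200\lambda$. By the Chernoff bound it is below $100\lambda$ with probability at most $e^{-25\lambda}$. So with probability at least $1/2$, the fraction of lines with fewer than $100\lambda$ draws is at most $2e^{-25\lambda}<\frac12e^{-16\lambda}$.

By Lemma \ref{block}, the probability that some $s$ of the draws miss less than a fraction $\frac12e^{-16\lambda}$ of the lines is at most
\[
\binom{200s}{s}e^{-7s}\le(200e^{-6})^s<1/2 .
\]
Hence there is an outcome in which every set of at most $s$ draws misses a line $\Lambda$ containing at least $100\lambda$ draws. Assign to each draw $z$ the loss $l_z$. By (\ref{margin}), $\psi_\Lambda$ has inner product at most $0$ with the losses in that set, and inner product $\gamma$ with at least $100\lambda$ losses.

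For large $g$, the sequence $n_g$ increases, the ratio $n_{g+1}/n_g$ is bounded, and $\lambda\asymp|\Theta|\asymp g\asymp\log n_g$. Given a large $n$, take the largest $g$ with $n_g\le n$ and add $n-n_g$ zero losses. Then $s\ge c_1n$ and $100\lambda\ge c_1\log n$ for an absolute constant $c_1$. \hfill\rule{2mm}{2mm}

\subsection{Proof of Theorem \ref{thm1}(a)}

Put $A=\lceil8/c_1\rceil$ and $c_2=c_1/(128A)$. Assume $N\ge2Am$, and let $G=\lfloor N/(2Am)\rfloor$, so that $G\ge N/(4Am)$. We use at most $Am$ disjoint \emph{groups} of $G$ data points, which together contain at most $N/2$ points. All points of a group have the same loss, and points outside the groups have zero loss. Write
\[
\Phi=\Phi_m(p\,|\,u),\qquad E=m\Phi^2\ge1,\qquad \alpha_j=j2^ja_j^2/E ,
\]
so that $\sum_j\alpha_j=1$. Put $n_j=\lfloor2^{j/4}\rfloor$ and $r_j=\lceil c_1\log n_j\rceil$. Fix an absolute constant $j_0$ such that $\sum_{j\ge j_0}2^{-j/4}\le1/8$ and, for all $j\ge j_0$,
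\begin{equation}\label{j0}
n_j\ge n_0,\qquad c_1j/8\le r_j\le j,\qquad 2^{-j/8}\le c_2\gamma/2 .
\end{equation}
Let $E_0=8\sum_{j<j_0}j2^j$.

\emph{Step 1: the case $E\le E_0$.} Use $2m$ groups whose losses are independent fair bits $\xi_1,\dots,\xi_{2m}$. Given $S$, select $m$ groups that it misses, and let $p'$ place the $mG$ largest entries of $p$ on them. Their total mass is at least $mG/N\ge1/(4A)$. Let $\Psi=m^{-1/2}\sum_b(2\xi_b-1)$, summed over the selected groups. This unit vector has inner product $1/(2\sqrt m)$ with the selected losses and $0$ with all others. So the error is at least $1/(8A\sqrt m)\ge\Phi/(8A\sqrt{E_0})$.

\emph{Step 2: the losses when $E>E_0$.} Let $\mathcal J=\{j:j_0\le j\le d,\ \alpha_j\ge2^{-j/4}\}$. The indices below $j_0$ carry at most $1/8$ of $\sum_j\alpha_j$, and so do the other indices outside $\mathcal J$. Using also $E\ge1$, we get
\begin{equation}\label{J}
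\sum_{j\in\mathcal J}\alpha_j\ge3/4,\qquad a_j\ge2^{-5j/8}/j\quad(j\in\mathcal J).
\end{equation}
For $j\in\mathcal J$, put $B_j=\lfloor A\alpha_jm/n_j\rfloor$ and $b_j=\lfloor\omega_j\rfloor$. Since $\alpha_jm/n_j\ge m2^{-j/2}\ge\omega_j\ge1$,
\[
B_j\ge\frac{A\alpha_jm}{2n_j}\ge2b_j,\qquad \omega_j/2\le b_j\le\omega_j .
\]
\emph{Level} $j$ consists of $B_j$ \emph{blocks}, each made of $n_j$ groups. This uses at most $Am$ groups in total. Each block $\beta$ of level $j$ has a parameter $\theta_\beta$, uniform on the hypothesis set of Theorem \ref{thm2} for $n=n_j$, and a fair bit $\xi_\beta$. All of these are independent under $\nu$. The $i$th group of the block has the zero-one loss $\xi_\beta\,l^{(j)}_i(\theta_\beta)$, where $l^{(j)}_i$ are the losses from that theorem.

\emph{Step 3: blocks that $S$ neglects.} Fix $S$ with $|S|\le m$. Let $\mathcal J'$ be the set of levels $j\in\mathcal J$ that contain at most $2\alpha_jm$ points of $S$. The other levels have $\sum\alpha_j\le1/2$, so
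\begin{equation}\label{Jprime}
\sum_{j\in\mathcal J'}\alpha_j\ge1/4 .
\end{equation}
For $j\in\mathcal J'$, at most $2\alpha_jm/(c_1n_j)\le B_j/2$ blocks contain more than $c_1n_j$ points of $S$. Select a set $\mathcal B_j$ of $b_j$ other blocks. For each $\beta\in\mathcal B_j$, apply Theorem \ref{thm2} to the groups of $\beta$ that meet $S$. It gives a function $\psi_\beta$ and $r_j$ groups with inner product at least $\gamma$. Call the points of these groups \emph{targets}.

The functions $\Psi_\beta=(2\xi_\beta-1)\psi_\beta(\theta_\beta)$ have norm at most $1$ and are mutually orthogonal. Each is orthogonal to every loss outside its own block. Its inner product with the $i$th loss of its own block is $\frac12\inner{\psi_\beta}{l_i^{(j)}}$. This is at most $0$ on $S$, at least $\gamma/2$ on targets, and at least $-1/2$ everywhere.

\emph{Step 4: the permutation.} Level $j\in\mathcal J'$ has $k_j=b_jr_jG$ targets. The bounds on $b_j$, $r_j$ and $G$ give
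\[
2c_2N2^{-j}\le k_j\le N2^{-j-1}.
\]
Assign the entries of $p$ to the targets in decreasing order, treating the levels from the largest $j$ to the smallest. The entries assigned at level $j$ have rank at most $\sum_{i\in\mathcal J',\,i\ge j}k_i\le N2^{-j}$. If $j<d$, each of them is at least $N^{-1}$ times the average of $q^*$ on $I_j$, that is, at least $2^ja_j/N$. If $j=d$, they are the $k_d$ largest entries, and their average is at least $2^{d-1}a_d/N$. In both cases the targets of level $j$ receive mass at least $c_2a_j$.

Assign the smallest entries of $p$ to the non-target points of the selected blocks. These blocks contain at most $N/2$ points, so those entries are still unused and each is at most $2/N$. By (\ref{j0}) and (\ref{J}), the mass so assigned at level $j$ is at most
\[
b_jn_jG\cdot\frac2N\le\frac{2^{-3j/4}}j\le2^{-j/8}a_j\le\frac{c_2\gamma a_j}2 .
\]
Assign the remaining entries arbitrarily, and call the result $p'$. For every $w\ge0$ supported on $S$ and every $j\in\mathcal J'$,
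\[
\sum_{\beta\in\mathcal B_j}\inner{\Psi_\beta}{L(p')-L(w)}
\ge\frac\gamma2\,c_2a_j-\frac12\cdot\frac{c_2\gamma a_j}2=\frac{c_2\gamma a_j}4 .
\]

\emph{Step 5: combining the levels.} Put
\[
\Psi=\sum_{j\in\mathcal J'}\frac{a_j}{b_j}\sum_{\beta\in\mathcal B_j}\Psi_\beta,\qquad
Z=\sum_{j\in\mathcal J'}\frac{a_j^2}{b_j}.
\]
Then $\norm\Psi^2\le Z$ and $\inner\Psi{L(p')-L(w)}\ge c_2\gamma Z/4$. By (\ref{Jprime}), $Z\ge\sum_{j\in\mathcal J'}a_j^2/\omega_j\ge\Phi^2/4$. Hence
\[
\norm{L(p')-L(w)}\ge c_2\gamma\sqrt Z/4\ge c_2\gamma\,\Phi/8 .
\]
\hfill\rule{2mm}{2mm}

\subsection{Proof of Theorem \ref{thm1}(b)}

The error of Algorithm 1 never exceeds $2$. By (\ref{range}) we may therefore assume $m>10^4$, so that $d\ge9$. For $\norm v\le1$ define
\[
\tau=\max_{n\in S}\inner v{l_n},\qquad f(n)=(\inner v{l_n}-\tau)_+\in[0,2],\qquad
t_j=\max\{t:\mu(f\ge t)\ge2^{-j}\}.
\]

\begin{lemma}\label{scales}
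With probability at least $1-1/m$, every $v$ with $\norm v\le1$ satisfies $\sum_{j<d}\omega_jt_j^2\le160^2$.
\end{lemma}

\begin{pf}
Draw $n_1,\dots,n_{2m}$ independently from $\mu$, and let $H$ be an independent uniform $m$-subset of $[2m]$. The draws indexed by $H$ form $S$, and the others form an independent ghost sample. Put $z_k=(l_{n_k},1)\in L^2(\nu)\oplus\mathbb R$. For $b\in\mathbb Z^{2m}$ let
\[
R(b)=\Big\{k\in[2m]:\sum_{k'}b_{k'}\inner{z_{k'}}{z_k}>2\Big\}.
\]
Let $\mathcal B$ be the event that, for some integer $1\le K\le m$ and some $b$ with $\norm b_1\le K$,
\[
R(b)\cap H=\emptyset\quad\text{and}\quad|R(b)|\ge2K\log_2(5em/K).
\]
There are at most $\binom{4m+K}K\le(5em/K)^K$ such vectors $b$. Given the draws, a fixed set $R$ avoids $H$ with probability at most $2^{-|R|}$. Hence
\[
\Prob(\mathcal B)\le\sum_{K=1}^m\Big(\frac K{5em}\Big)^K\le\frac1{5em}\sum_{K\ge1}K(5e)^{1-K}\le\frac1{2m}.
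\]

Suppose that the conclusion fails for $S$, and fix a witness $v$ that depends only on $S$. By the Chernoff bound, with conditional probability at least
\[
1-\sum_{j<d}e^{-m2^{-j}/8}\ge1-\sum_{k\ge1}e^{-9\cdot2^k/8}\ge\frac12 ,
\]
the ghost sample has at least $m2^{-j-1}$ draws with $f\ge t_j$, for every $j<d$. We show that $\mathcal B$ then occurs. This bounds the failure probability by $2\Prob(\mathcal B)\le1/m$.

Put $h^*=(v,-\tau)$, so that $\norm{h^*}^2\le2$ and $\norm{z_k}^2\le2$. Starting from $h=0$, run phases $i=0,1,2,\dots$ without resetting $h$. In phase $i$, as long as some $k$ has $|\inner{h-h^*}{z_k}|>2^{-i}$, add $\pm2^{-i-1}z_k$ to $h$, with the sign opposite to that of this inner product. Each update lowers $\norm{h-h^*}^2$ by at least $4^{-i}/2$. So the numbers $U_i$ of updates in the phases satisfy $\sum_iU_i4^{-i}\le4$. At the end of phase $i$,
\[
h=2^{-i-1}\sum_kb^{(i)}_kz_k,\qquad b^{(i)}\in\mathbb Z^{2m},\qquad
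\norm{b^{(i)}}_1\le K_i:=\sum_{i'\le i}2^{i-i'}U_{i'} .
\]
Summing a geometric series gives
\begin{equation}\label{budget}
\sum_iK_i4^{-i}\le8 .
\end{equation}
We also have $R(b^{(i)})=\{k:\inner h{z_k}>2^{-i}\}$. By the stopping rule, this set avoids $H$ and contains every $k$ with $f(n_k)>2^{1-i}$.

Assume that $\mathcal B$ does not occur. For $j<d$ with $t_j>0$, let $i=i(j)\ge1$ satisfy $2^{1-i}<t_j\le2^{2-i}$. Then $|R(b^{(i)})|\ge m2^{-j-1}$, and in particular $K_i\ge1$. We claim that $K_i>\omega_j/100$. Otherwise, since $K\log_2(5em/K)$ increases on $(0,m]$,
\[
|R(b^{(i)})|<\frac{\omega_j}{50}\log_2(500e\,j2^j)\le\frac{13j\,\omega_j}{50}<m2^{-j-1},
\]
which is impossible. Because $\omega_{j+1}\le\omega_j/2$, the claim gives $\sum_{j:\,i(j)=i}\omega_j\le200K_i$ for each $i$. By (\ref{budget}),
\[
\sum_{j<d}\omega_jt_j^2\le\sum_i16\cdot4^{-i}\cdot200K_i\le160^2 .
\]
This contradicts the choice of $v$, so $\mathcal B$ occurs.
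\end{pf}

\textit{Proof of Theorem \ref{thm1}(b):} Work on the event of Lemma \ref{scales}. Let $p\ll\mu$ and $\Phi=\Phi_m(p\,|\,\mu)$. Fix $v$ with $\norm v\le1$, and let $f^*$ be the decreasing rearrangement of $f$ under $\mu$. Then $f^*\le t_j$ on $I_j$ for $j<d$, and $f^*\le2$ on $I_d$. The rearrangement and Cauchy-Schwarz inequalities give
\[
\inner v{L(p)}-\tau\le\sum_np_nf(n)\le\int_0^1q^*f^*\le\sum_{j<d}a_jt_j+2a_d
\le\Phi\,(160^2+4\omega_d)^{1/2}\le161\,\Phi .
\]
The supremum of the left side over $\norm v\le1$ is the distance from $L(p)$ to $\mathrm{conv}\{l_n:n\in S\}$. This polytope has diameter at most $2$, so $m$ Frank-Wolfe steps minimize the squared distance to within $16/(m+2)$ \cite[Theorem 1]{Jaggi}. By (\ref{range}), the output satisfies
\[
\norm{L(w)-L(p)}^2\le(161^2+16)\Phi^2\le(200\,\Phi)^2 .
\]
\hfill\rule{2mm}{2mm}

\end{document}
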